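# The Optimal Exponent of the Minimum Cost Noncrossing Flow Problem on Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how fast the minimum cost noncrossing flow problem can be solved. For a layered network with $n$ vertices and integer capacities below $2^\beta$, let
$$\Phi(n,\beta)=\sqrt{n\beta\log_2(1+n/\beta)}.$$
We first show that, under the Exponential Time Hypothesis, even deciding feasibility with one source and one sink requires an exponent $\Omega(\Phi)$. This holds for every efficiently computable bit length $\beta(n)\le n$ that at most doubles from $n$ to $n+1$. We then give an exact algorithm whose running time is $2^{O(\Phi)}$ times a polynomial in the input length, for arbitrary integer costs and supplies. The optimal exponent is thus $\sqrt{n\log n}$ for unit capacities and $\sqrt n\log n$ for polynomially bounded capacities, and it is sublinear whenever $\beta=o(n)$. Finally, using a recent theorem of Pelleriti and Pokutta, we prove with no complexity assumption that the worst-case linear and semidefinite extension complexities of the convex hull of noncrossing flows are $2^{\Theta(\Phi)}$.

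*Keywords:* Noncrossing flow, layered networks, exact algorithms, Exponential Time Hypothesis, extended formulations.

## 1. Introduction

A minimum cost flow can be computed in polynomial time, but the problem becomes hard when some pairs of arcs may not carry flow together. In the minimum cost noncrossing flow problem (MCNFP), the network is drawn in layers and the forbidden pairs are the arcs that cross. Altınel, Aras, Şuvak and Taşkın [1] introduced the problem as a model for vehicles that share a track, such as quay cranes. They give a weak NP-hardness argument, two mixed-integer formulations, a preprocessing rule, and a polynomially solvable uncapacitated case with distance costs. They also suggest that the problem is strongly NP-hard.

In this work we ask how far exact methods for MCNFP can be improved. Suppose that the network has $n$ vertices and integer capacities below $2^\beta$, and put
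$$\Phi(n,\beta)=\sqrt{n\beta\log(1+n/\beta)},$$
with logarithms in base 2. We prove three results.

i. Under the Exponential Time Hypothesis (ETH), there is a constant $\delta>0$ such that feasibility cannot be decided in time $O(2^{\delta\Phi})$. The bit length may be any polynomial-time computable function with $1\le\beta(n)\le n$ and $\beta(n+1)\le2\beta(n)$ (Proposition 4).

ii. MCNFP with integer data can be solved in time $2^{O(\Phi)}$ times a polynomial in the input length (Proposition 7).

iii. The smallest linear or semidefinite formulation of the convex hull of noncrossing flows has size $2^{\Theta(\Phi)}$ in the worst case (Proposition 8). The lower bound is unconditional and uses a theorem of Pelleriti and Pokutta [13].

Table 1 lists some values of the exponent.

*Table 1: The exponent for several ranges of capacities*

| Largest capacity | Order of $\Phi$ |
|---|---|
| $1$, or any constant | $\sqrt{n\log n}$ |
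| $n^{\Theta(1)}$ | $\sqrt n\,\log n$ |
| $2^{\sqrt n}$ | $n^{3/4}\sqrt{\log n}$ |
| $2^{\Omega(n)}$ | $n$ |

Neither side of the bound is what planarity alone suggests. The support of a noncrossing flow is planar, so one might expect the exponent $\sqrt n$ for unit capacities. The extra factor arises because a whole layer of flow can slide up or down as a rigid body, and every arc can read the amount of the slide. For large capacities, recording flows along a planar separator takes about $\beta\sqrt n$ bits, which is useless once $\beta\ge\sqrt n$. We reduce the dependence to roughly $\sqrt\beta$ by choosing separators that follow the empty and saturated arcs of an extreme flow.

Flows with arbitrary conflicting pairs are studied in [14] and [16]. Their hardness results do not apply to conflicts given by crossings. Chekuri et al. [3] study uncrossed multiflows, where the graph is planar and paths must not cross at vertices. Fomin et al. [6] give subexponential algorithms for crossing minimization on two and three layers, where the vertex order is to be chosen. The closest work remains [1], and we know of no earlier subexponential algorithm or tight lower bound for MCNFP.

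Several of our tools are borrowed. Grouping variables into blocks, and deriving equality from two opposite monotonicity constraints, are standard in ETH reductions; see the treatment of grid tiling in [4]. Face potentials for planar flows go back to Hassin [8], and the partition of a tree into small pieces to Frederickson [7]. Enumerating separators of a planar graph defined by an unknown solution is an idea used in [12]. The need to recover the two sides from such a separator also arises in [6].

The paper has six sections. Section 2 fixes the notation and describes extreme noncrossing flows. Section 3 contains the lower bound and Section 4 the matching algorithm. Formulations are treated in Section 5, and Section 6 concludes.

## 2. Notation and terminology

We use the model of [1]. A layered network $N$ has layers $V_1=\{s\},V_2,\dots,V_L=\{t\}$. The vertices of $V_l$ are numbered $1,\dots,n_l$ from bottom to top, and $n=\sum_l n_l$. *Gap* $l$ consists of all arcs $(i,j)$ from $V_l$ to $V_{l+1}$. Each arc $a$ has an integer cost and an integer capacity $0\le u_a<2^\beta$, where $\beta\ge1$ is an integer. A missing arc is represented by capacity zero. Vertex $i$ of layer $l$ has an integer supply $b_{l,i}$ of either sign, and the supplies sum to zero.

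A flow $f$ is *feasible* if $0\le f\le u$ and outflow minus inflow equals the supply at every vertex. Arcs $(i,j)$ and $(i',j')$ of one gap *cross* if $(i-i')(j-j')<0$. A flow is *noncrossing* if no two arcs with positive flow cross. MCNFP asks for a feasible noncrossing flow of minimum cost. We write $P(N)$ for the convex hull of the feasible noncrossing flows.

The function $\Phi$ is nondecreasing in both arguments and satisfies $\Phi(2n,2\beta)=2\Phi(n,\beta)$. Moreover,
$$\max\{\beta,\sqrt n\}\le\Phi(n,\beta)\quad\text{if }\beta\le n,\qquad n\le\Phi(n,\beta)\le2n\quad\text{if }\beta\ge n. \tag{1}$$

A *staircase* in gap $l$ is a sequence of arcs from $(1,1)$ to $(n_l,n_{l+1})$ in which every step increases either the tail or the head by one. A set of arcs of a gap has no crossing if and only if it lies in a staircase. A *frame* $S$ consists of one staircase for every gap.

We associate the following *cells* with gap $l$:

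- a bottom cell $\bot_l$ and a top cell $\top_l$;
- a cell $T_{l,i}$ for $1\le i<n_l$, representing the step that raises the tail from $i$ to $i+1$;
- a cell $H_{l,j}$ for $1\le j<n_{l+1}$, representing the step that raises the head from $j$ to $j+1$.

The set $Z$ of all cells has $2n-2$ elements and does not depend on a frame. A frame orders the cells of gap $l$ in a chain from $\bot_l$ to $\top_l$, with one staircase arc between any two consecutive cells.

Let $G_S$ be the graph on $Z$ with two kinds of edges. *Chain edges* join consecutive cells. *Links* are the edges $\bot_{l-1}\bot_l$, $\top_{l-1}\top_l$ and $H_{l-1,i}T_{l,i}$, for $2\le l\le L-1$ and $1\le i<n_l$. The maximum degree of $G_S$ is at most three. It is planar, because the chains can be drawn on vertical lines and the links between two neighboring chains appear in the same order on both.

For a flow $f$ supported on $S$, the *potential* $\pi(z)$ of a cell $z$ is the total flow on the arcs below $z$ in its staircase. Thus $\pi(T_{l,i})$ is the outflow from the lowest $i$ vertices of $V_l$, and $\pi(H_{l-1,i})$ is the inflow to them. Taking partial sums of the balance equations shows that the feasible flows on $S$ correspond, by a linear bijection, to the solutions of
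$$\pi(\bot_l)=0,\qquad \pi(\top_l)=\sum_{l'\le l}\sum_i b_{l',i}, \tag{2}$$
$$\pi(T_{l,i})-\pi(H_{l-1,i})=\sum_{i'\le i}b_{l,i'}, \tag{3}$$
$$0\le\pi(z')-\pi(z)\le u_a\quad\text{if $z'$ follows $z$ in a chain, with arc $a$ between them.} \tag{4}$$
The difference in (4) is $f_a$. All potentials lie in $[0,n2^\beta]$.

We call $(S,\pi)$ a *basic solution* if $\pi$ is an extreme point of (2)–(4). Since $P(N)$ is the convex hull of the flow polytopes of the frames, each of its vertices comes from a basic solution. An edge of $G_S$ is *tight* if it is a link, or a chain edge whose arc has $f_a\in\{0,u_a\}$.

**Proposition 1.** *In a basic solution, the tight edges form a spanning subgraph of $G_S$ with at most two components, and $\pi$ is integer. In particular, the vertices of $P(N)$ are integer.*

*Proof.* Suppose that a component contains no bottom or top cell. Every edge leaving it is a chain edge with $0<f_a<u_a$. Adding a small $\varepsilon$ of either sign to its potentials therefore preserves (2)–(4), which contradicts extremality. The bottom cells are connected by links, and so are the top cells, so there are at most two components. Integrality spreads from (2) along tight edges. □

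## 3. The difficulty of finding a feasible noncrossing flow

A *covering system* has $R\ge1$ rows, $C\ge1$ columns and $D\ge1$ options. Its data are positive integers $d_i$ and nonnegative integers $a_{ij}(\sigma)$, where $\sigma\in\{0,\dots,D-1\}$. A *solution* is a choice of options $\sigma_1,\dots,\sigma_C$ such that
$$\sum_{j=1}^C a_{ij}(\sigma_j)\ge d_i\qquad i=1,\dots,R. \tag{5}$$
The next proposition represents such a system with $O(R+D)$ vertices per column. A separate gadget for every row and option would use $RD$ vertices per column, and would lose the logarithmic factor in $\Phi$.

**Proposition 2.** *For every covering system one can construct in polynomial time a layered network with $O(C(R+D))$ vertices, capacities at most $\max_i d_i$, and nonzero supplies only at $s$ and $t$. It has distinguished arcs $e_{j\sigma}$ with the following properties.*

i. *For every integer feasible noncrossing flow there is a solution $(\sigma_1,\dots,\sigma_C)$ such that $e_{j\sigma}$ carries one unit if $\sigma=\sigma_j$, and no flow otherwise.*

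ii. *Every solution arises from such a flow.*

*Proof.* We may assume that $R$ is odd, by repeating a row if necessary. Every layer other than $\{s\}$ and $\{t\}$ has one vertex at each integer *height* from $-8D$ to $4R+8D$.

Heights $0$ and $4R$ are the *guards*. Heights $4i-3$, $4i-2$ and $4i-1$ are the *waiting*, *test* and *finished* lanes of row $i$. Guards and lanes together are the *home heights*. Put $\kappa(y)=1$ for a guard $y$, and $\kappa(y)=d_i$ for a lane $y$ of row $i$.

The first layer after $s$ is called $M_0^5$. Each column $j$ then contributes a *stage* of five layers $M_j^1,\dots,M_j^5$. Table 2 lists the arcs, and all other arcs have capacity zero. In its three middle rows, $y$ ranges over the home heights and $\sigma$ over the options.

*Table 2: The arcs of the construction*

| Gap | Arcs | Capacity |
|---|---|---|
| $s\to M_0^5$ | to each guard and waiting lane $y$ | $\kappa(y)$ |
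| $M_{j-1}^5\to M_j^1$ | $y\to y$ for guards, waiting and finished lanes; $4i-3\to4i-2$ | $\kappa$ of the tail |
| $M_j^1\to M_j^2$ | $y\to y+8\sigma$ | $\min\{d_i,a_{ij}(\sigma)\}$ if $y=4i-2$; otherwise $\kappa(y)$ |
| $M_j^2\to M_j^3$ | $y+8\sigma\to y-8\sigma$ | $\kappa(y)$ |
| $M_j^3\to M_j^4$ | $y-8\sigma\to y$ | $\kappa(y)$ |
| $M_j^4\to M_j^5$ | $y\to y$ for guards, waiting and finished lanes; $4i-2\to4i-1$ | $\kappa$ of the tail |
| $M_C^5\to t$ | from each guard and finished lane $y$ | $\kappa(y)$ |

The supply of $s$ and the demand of $t$ are $F=2+\sum_i d_i$. The arc $e_{j\sigma}$ is the arc $0\to8\sigma$ leaving $M_j^1$.

i. Consider an integer feasible noncrossing flow. In each gap, list its $F$ units from bottom to top, so that both tails and heads are nondecreasing. By flow balance, the $k$th head in one gap is the $k$th tail in the next. This gives unit paths $P_1,\dots,P_F$ whose heights in every layer are nondecreasing in the index.

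All arcs leaving $s$ are saturated. Hence in $M_0^5$ the path $P_1$ is at height $0$, the path $P_F$ is at height $4R$, and exactly $d_i$ paths lie in the lanes of row $i$. Suppose that this holds in $M_{j-1}^5$. By Table 2 it then holds in $M_j^1$.

**Claim 1.** *There is an option $\sigma_j$ such that every path at height $y$ in $M_j^1$ continues through the heights $y+8\sigma_j$, $y-8\sigma_j$ and $y$.*

*Proof.* Let $y_k^p$ be the height of $P_k$ in $M_j^p$, and put $\Delta_k^p=y_k^p-y_k^1$ for $p=2,3,4$. The three middle gaps preserve heights modulo 8, so $\Delta_k^p$ is a multiple of 8. Every row contains a path in $M_j^1$, so $y_{k+1}^1-y_k^1\le6$. Therefore
$$\Delta_{k+1}^p-\Delta_k^p=(y_{k+1}^p-y_k^p)-(y_{k+1}^1-y_k^1)\ge-6.$$
The left side is a multiple of 8 and hence nonnegative. Thus
$$\Delta_1^p\le\Delta_2^p\le\dots\le\Delta_F^p\qquad p=2,3,4. \tag{6}$$

Since $R$ is odd, $0$ is the only home height congruent to $0$ modulo 8, and $4R$ is the only one congruent to $4$. Consequently the three displacements of $P_1$ are $(8\sigma,-8\sigma,0)$ for some option $\sigma$, and those of $P_F$ are $(8\tau,-8\tau,0)$ for some option $\tau$. By (6), $\sigma\le\tau$ and $-\sigma\le-\tau$. So $\sigma=\tau$, and equality holds throughout (6). □

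Every path thus returns to its own lane or guard in $M_j^4$, and it remains in its row or guard in $M_j^5$. By induction, Claim 1 holds in every stage.

The $d_i$ paths of row $i$ start in the waiting lane and must end in the finished lane. Each of them therefore uses the test lane in some stage. By Claim 1, at most $a_{ij}(\sigma_j)$ of them do so in stage $j$. This proves (5). The only path at height $0$ in $M_j^1$ is $P_1$, and it uses $e_{j\sigma_j}$.

ii. Given a solution, choose integers $0\le\theta_{ij}\le a_{ij}(\sigma_j)$ with $\sum_j\theta_{ij}=d_i$. In stage $j$, move $\theta_{ij}$ units of row $i$ from the waiting lane through the test lane to the finished lane. Keep all other units at their home heights, and use option $\sigma_j$ for every unit in the three middle gaps.

This flow is feasible. In each middle gap the arcs used are parallel. In the other gaps no two arcs of Table 2 cross. □

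An *exact system* is a set of equations $\ell_1+\ell_2+\ell_3=1$, where each $\ell_i$ is a literal $x$ or $1-x$ of a binary variable. We next show that a network with $n$ vertices can hold any exact system of size proportional to $\Phi$.

**Proposition 3.** *There are constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le\beta\le n$. Consider a nonempty exact system with at most $\gamma\Phi(n,\beta)$ variables and at most that many equations. In time polynomial in $n$ one can construct a network $N$ with $n$ vertices, capacities below $2^\beta$, and nonzero supplies only at $s$ and $t$, such that a linear map takes $P(N)$ onto the convex hull of the solutions of the system.*

*Proof.* Assume $\gamma\le1$ and write $\nu=n/\beta\ge1$. Then $\Phi/\beta=\sqrt{\nu\log(1+\nu)}\ge\sqrt\nu$.

We first form the columns. Put $h=\lfloor\log(2\sqrt\nu)\rfloor\ge1$ and $D=2^h$. Then
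$$D\le2\Phi/\beta,\qquad \log(1+\nu)\le1+\log\nu\le3h.$$
Divide the variables into blocks of at most $h$, with one column per block. An option assigns values to its block through its binary digits, and unused digits are ignored. The number of columns satisfies
$$C\le\frac{3\gamma\Phi}{\log(1+\nu)}+1.$$
Any inequality that bounds a nonnegative integer combination of literals from below by a positive integer is now a row of the form (5).

We next form the rows. If $\beta=1$, replace each equation by $\ell_1+\ell_2+\ell_3\ge1$ and the three inequalities $(1-\ell_p)+(1-\ell_q)\ge1$ for $p<q$.

If $\beta\ge2$, divide the equations into groups of at most $g=\lfloor\beta/2\rfloor\ge\beta/3$. Let $E_0,E_1,\dots$ be the left sides in one group, and put $Q=\sum_e4^e$, summed over the group. Each $E_e$ lies in $\{0,1,2,3\}$. By uniqueness of expansions in base 4, the equations of the group are equivalent to the two rows
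$$\sum_e4^eE_e\ge Q,\qquad\sum_e4^e(3-E_e)\ge2Q.$$
Here $3-E_e$ is a sum of three literals, and $2Q<4^g\le2^\beta$.

In both cases $R\le8\Phi/\beta$ and every $d_i$ is below $2^\beta$. The number of vertices in the network of Proposition 2 is
$$O\!\left(\Big(\frac{\gamma\Phi}{\log(1+\nu)}+1\Big)\frac\Phi\beta\right)=O\!\left(\gamma n+\sqrt{n\log(1+n)}\right).$$
This is at most $n$ if $\gamma$ is small and $n_0$ is large. We reach exactly $n$ by adding vertices whose arcs all have capacity zero.

Finally, map a flow to the vector whose coordinate for a variable of block $j$ is the total flow on those arcs $e_{j\sigma}$ for which $\sigma$ sets the variable to 1. By Proposition 2, this linear map takes the integer feasible noncrossing flows onto the solutions. Proposition 1 completes the proof. □

We use ETH in the form given by the sparsification lemma [9]: for some $\varepsilon>0$, no algorithm solves 3-SAT with $v$ variables and $w$ clauses in time $O(2^{\varepsilon(v+w)})$.

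**Proposition 4.** *Assume ETH. There is a constant $\delta>0$ with the following property. Let $\beta(n)$ be an integer function computable in time polynomial in $n$, with $1\le\beta(n)\le n$ and $\beta(n+1)\le2\beta(n)$. Then no algorithm decides in time $O(2^{\delta\Phi(n,\beta(n))})$ whether a network with $n$ vertices and capacities below $2^{\beta(n)}$ has a feasible noncrossing flow. This holds even if only $s$ and $t$ have nonzero supplies.*

*Proof.* We use a standard form of Schaefer's reduction [15]. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by
$$(1-\ell_1)+z_1+z_2=1,\qquad \ell_2+z_2+z_3=1,\qquad(1-\ell_3)+z_3+z_4=1,$$
with four new variables. These equations can be satisfied exactly when the clause is true. The resulting system has $k=v+4w$ variables and fewer than $k$ equations.

Take the least $n\ge n_0$ with $\gamma\Phi(n,\beta(n))\ge k$. For large $k$ we have $n>n_0$, and hence
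$$\Phi(n,\beta(n))\le\Phi\big(2(n-1),2\beta(n-1)\big)=2\Phi(n-1,\beta(n-1))<2k/\gamma.$$
By (1), $n=O(k^2)$, so the network of Proposition 3 is built in polynomial time. The assumed algorithm would decide the formula in time $O(2^{8\delta(v+w)/\gamma})$ plus a polynomial. This contradicts ETH for $\delta=\varepsilon\gamma/10$. □

Proposition 4 concerns feasibility, so it holds for every choice of costs. This includes the distance costs for which [1] solves the uncapacitated problem in polynomial time. Zero capacities are not essential for the optimization problem: give those arcs capacity 1 and cost 1, give all other arcs cost 0, and ask for a flow of cost zero. The case $\beta=1$ also yields the strong NP-hardness suggested in [1].

## 4. A matching exact algorithm

The algorithm is a dynamic program over cells. The graph $G_S$ is not known in advance, so we first define states that make sense without it. We then show that a small family of states contains a path for every basic solution. Until Proposition 7 we assume $\beta\le n$. We also assume that all supplies are at most $n2^\beta$ in absolute value, since otherwise there is no feasible flow.

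### 4.1. Labels and states

A *label* of a cell in gap $l$ consists of the following data.

a. An integer potential in $[0,n2^\beta]$, which satisfies (2) if the cell is a bottom or top cell.

b. A *lower arc* and an *upper arc*. For $T_{l,i}$ these are $(i,j)$ and $(i+1,j)$ for some $j$. For $H_{l,j}$ they are $(i,j)$ and $(i,j+1)$ for some $i$. The cell $\bot_l$ has only the upper arc $(1,1)$, and $\top_l$ has only the lower arc $(n_l,n_{l+1})$.

c. An *upper neighbor*, if there is an upper arc $(i,j)$. It is one of the cells $T_{l,i}$ and $H_{l,j}$ that exist, or $\top_l$ if neither exists.

d. A *lower neighbor*, if there is a lower arc $(i,j)$. It is one of the cells $T_{l,i-1}$ and $H_{l,j-1}$ that exist, or $\bot_l$ if neither exists.

A cell has $O(n^22^\beta)$ possible labels. A labeled cell *names* its upper and lower neighbors and the cells linked to it.

Two labeled cells are *compatible* if they satisfy two conditions. First, if either names the other as an upper or lower neighbor, then the other names it as the opposite neighbor, they agree on the arc between them, and (4) holds. Second, if they are $H_{l-1,i}$ and $T_{l,i}$, then (3) holds. Cells neither of which names the other are always compatible.

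A frame with an integer solution of (2)–(4) gives a pairwise compatible labeling of $Z$. Conversely, take such a labeling and follow upper neighbors from $\bot_l$. Each tail or head cell on the way advances the current arc by one step, so the walk traces a staircase and ends at $\top_l$. The tail can pass from $i$ to $i+1$ only at $T_{l,i}$, and similarly for the head. The walk therefore visits every cell of the gap. Hence the labeling defines a frame and a feasible flow on it.

A *state* is a pair $(X,\lambda)$, where $X\subseteq Z$ and $\lambda$ labels a subset $Y$ of $X$. A *transition* chooses a cell $z\notin X$ and a label for it such that

i. every cell of $X$ named by $z$ belongs to $Y$, and

ii. $z$ is compatible with every cell of $Y$.

The new state has the set $X\cup\{z\}$. It keeps the labels of exactly those cells of $Y\cup\{z\}$ that name a cell outside $X\cup\{z\}$.

Each transition has a *flow vector*. For every upper or lower neighbor of $z$ in $Y$, the vector puts the potential difference in (4) on the arc between the two cells. Its other entries are zero.

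**Proposition 5.** *Along any sequence of transitions from $(\emptyset,\emptyset)$ to $(Z,\emptyset)$, the flow vectors sum to a feasible noncrossing flow. Conversely, a basic solution and an arbitrary ordering of $Z$ give such a sequence, and its sum is the flow of that solution.*

*Proof.* In such a sequence every cell receives exactly one label. Let $y$ be added before $z$. If $y$ still has its label when $z$ is added, the two are compatible by ii. Otherwise $y$ does not name $z$, since its label would have been kept, and $z$ does not name $y$, by i. So the labeling is pairwise compatible. Each staircase arc receives its flow once, when the later of its two cells is added.

For the converse, add the cells in the given order with their true labels. Conditions i and ii hold at every step. After a prefix $X$, the set $Y$ consists of the cells of $X$ with a neighbor in $G_S$ outside $X$. □

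### 4.2. A small family of states

We use the separator theorem of Lipton and Tarjan [10]. It states that the vertices of a planar graph of order $q$ can be partitioned into sets $A$, $B$ and $K$, with $|A|,|B|\le2q/3$, $|K|\le2\sqrt{2q}$, and no edge between $A$ and $B$.

List $K$ first, then $A$ recursively, and then $B$ recursively. In the resulting order, the number of vertices of any prefix that have a neighbor outside the prefix is at most
$$\sum_{p\ge0}2\sqrt{2q(2/3)^p}=O(\sqrt q). \tag{7}$$

**Proposition 6.** *In time $2^{O(\Phi)}$ one can list a family $\mathcal F$ of states with the following property. For every basic solution there is an ordering of $Z$ all of whose states belong to $\mathcal F$.*

*Proof.* Fix a basic solution $(S,\pi)$. We construct an ordering and encode each of its states in $O(\Phi)$ bits. The decoder will run in polynomial time and will know only the network. Running it on all strings of that length, and keeping the outputs that are states, gives $\mathcal F$.

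Put
$$m=\lceil n/\beta\rceil,\qquad\mu=\log(1+m),\qquad\alpha=\min\{\beta,\mu\},\qquad\omega=\max\{\beta,\mu\}.$$
Then $1\le\alpha\le\omega\le n$ and $\mu\le2\log(1+n/\beta)$. In particular $\beta\mu=O(n)$, and so
$$\sqrt{n\alpha\omega}=\sqrt{n\beta\mu}=O(\Phi),\qquad\beta\mu=O(\Phi). \tag{8}$$
Also $\log n\le\log m+\log\beta\le2\omega$. Hence any cell, together with its label, can be written in $O(\omega)$ bits.

Cut each staircase, from the bottom, into blocks of $m$ steps and possibly one shorter block. The *outline* of $S$ records the number of tail steps in every full block. There are at most $2n/m\le2\beta$ full blocks, so the outline takes $O(\beta\mu)$ bits. It determines the first and last arc of every block, and hence the block containing each tail or head cell. Given the outline, the arcs in the label of a specified cell therefore have at most $m+1$ possibilities.

**Claim 2.** *The graph $G_S$ has a spanning forest with at most two trees that has the following property. Given the outline and one labeled end of a forest edge, the other end and its label can be specified in $O(\alpha)$ bits.*

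*Proof.* The other end is one of at most three named cells, so identifying it takes $O(1)$ bits. Once its arcs are known, its two neighbors take $O(1)$ bits as well. It remains to specify its arcs and its potential.

If $\beta\le\mu$, take the spanning tree formed by the chain edges and the links between bottom cells. Across a chain edge, the shared arc determines the arcs of the new cell, and the flow on it determines the new potential. This takes $O(\beta)$ bits. The arc and the potential of a bottom cell are fixed.

If $\beta>\mu$, take a spanning forest of tight edges with at most two trees, which exists by Proposition 1. Across a link, the new potential follows from (2) or (3). Across a tight chain edge, it follows from one bit stating whether $f_a=0$ or $f_a=u_a$. The arcs take $O(\mu)$ bits, using the outline. □

Let $r=\lceil\omega/\alpha\rceil\le n$, and root the trees of Claim 2. Repeatedly remove a minimal rooted subtree with at least $r$ cells. Since degrees are at most three, each removed subtree has fewer than $3r$ cells. At most two remainders, each with fewer than $r$ cells, are left. This partitions $Z$ into $q\le2n/r+2\le4n/r$ connected *pieces*.

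A piece and all its labels can be encoded by giving its root in full and then traversing its tree. By Claim 2 this takes $O(\omega+r\alpha)=O(\omega)$ bits.

Contracting the pieces in $G_S$ gives a planar graph of order $q$. Order the pieces as in (7), and order $Z$ piece by piece.

Let $(X,\lambda)$ be a state of this ordering, with labeled set $Y$. The set $X$ consists of some complete pieces and possibly part of the next one. A cell of $Y$ lies either in that partial piece or in a complete piece adjacent to a piece that is not complete. By (7), $O(\sqrt q)$ pieces cover $Y$.

The code of the state contains:

a. the outline;

b. the encodings of these $O(\sqrt q)$ pieces;

c. for each of their cells, $O(1)$ bits stating whether it and each cell it names belong to $X$;

d. one bit stating whether $\bot_1\in X$.

By (8), its length is
$$O(\beta\mu+\omega\sqrt q)=O\big(\beta\mu+\omega\sqrt{n/r}\big)=O\big(\beta\mu+\sqrt{n\alpha\omega}\big)=O(\Phi).$$

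The code gives $Y$ and $\lambda$ directly. It also gives every edge of $G_S$ between $X$ and $Z\setminus X$, together with its arc if it is a chain edge. It remains to recover $X$ without knowing $S$.

For a cell $z$ of gap $l$, consider the path in $G_S$ that runs from $\bot_1$ along links to $\bot_l$ and then up the chain to $z$. This path contains the chain edge of a staircase arc $(i',j')$ of gap $l$ exactly in the following cases:

- $z=\top_l$;
- $z=T_{l,i}$ and $i'\le i$;
- $z=H_{l,j}$ and $j'\le j$.

The decoder can therefore count the edges of this path that join $X$ to $Z\setminus X$. The parity of the count, together with the bit for $\bot_1$, decides whether $z\in X$. □

**Proposition 7.** *For every $\beta\ge1$, MCNFP with $n$ vertices, integer costs and supplies, and integer capacities below $2^\beta$ can be solved in time $2^{O(\Phi(n,\beta))}$ times a polynomial in the input length.*

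*Proof.* Suppose that $\beta\le n$. Form the acyclic digraph whose nodes are the states of $\mathcal F$ and whose arcs are the transitions between them. Each state has $O(n^32^\beta)$ transitions, so by (1) this digraph can be built in time $2^{O(\Phi)}$. Give each transition the cost of its flow vector.

By Propositions 5 and 6, every path from $(\emptyset,\emptyset)$ to $(Z,\emptyset)$ gives a feasible noncrossing flow, and every vertex of $P(N)$ arises from such a path. A shortest path thus gives an optimal flow. If there is no path, the instance is infeasible.

If $\beta>n$, enumerate the at most $2^{2n}$ frames and solve an ordinary minimum cost flow problem on each. By (1), this meets the bound. □

## 5. Formulations

The *linear extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set has the polytope as an affine image. The *semidefinite extension complexity* is defined in the same way, using the order of a positive semidefinite constraint. The second is at most the first, and neither increases under linear maps.

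We need two known results.

- If the polytopes $P_i$ have linear extension complexities $w_i$, then the convex hull of their union has linear extension complexity at most $\sum_i(w_i+1)$ (Balas [2]).
- There are constants $c>0$ and $\Delta$ such that, for every sufficiently large $p$, some graph with $p$ vertices and maximum degree at most $\Delta$ has a stable set polytope whose linear and semidefinite extension complexities are at least $2^{cp}$ (Pelleriti and Pokutta [13, Main Theorem 4]).

**Proposition 8.** *There are constants $c_1,c_2>0$ such that the following hold for all sufficiently large $n$ and all $\beta\ge1$.*

i. *For every network $N$ with $n$ vertices and capacities below $2^\beta$, the linear extension complexity of $P(N)$ is at most $2^{c_2\Phi(n,\beta)}$.*

ii. *For some such network, with nonzero supplies only at $s$ and $t$, both extension complexities of $P(N)$ are at least $2^{c_1\Phi(n,\beta)}$.*

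*Proof.* i. For $\beta\le n$ we apply the usual passage from a dynamic program to a linear program [11]. Take the polytope of unit flows from $(\emptyset,\emptyset)$ to $(Z,\emptyset)$ in the digraph of Proposition 7. It has one inequality per transition, and its vertices are the paths. The linear map that sends each transition to its flow vector takes this polytope onto $P(N)$. For $\beta>n$, apply the result of Balas to the flow polytopes of the at most $2^{2n}$ frames.

ii. By (1) we may assume $\beta\le n$. Take the graph of [13] with $p=\lfloor\gamma\Phi/(1+\Delta)\rfloor$ vertices. Write one equation $x_v+x_w+z_{vw}=1$ for each edge $vw$. This exact system has at most $\gamma\Phi$ variables and at most that many equations. Its solutions project onto the incidence vectors of the stable sets. By Proposition 3, the stable set polytope is a linear image of $P(N)$ for a network $N$ of the required kind. □

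The formulations in [1] use one binary variable per arc. The next corollary limits every reformulation with binary and continuous variables.

**Corollary 1.** *Let $N$ be the network of Proposition 8(ii). Suppose that a formulation with $k$ binary variables, $w$ linear inequalities and any number of continuous variables projects onto the feasible noncrossing flows of $N$. Then $k+\log(w+1)\ge c_1\Phi(n,\beta)$.*

*Proof.* Fixing the binary variables gives at most $2^k$ polytopes of flows, each of linear extension complexity at most $w$. The convex hull of their union is $P(N)$. Now apply the result of Balas. □

For unit capacities, the linear lower bound $2^{\Omega(\sqrt{n\log n})}$ can also be obtained without [13]. Take vectors $x,y,x'\in\{0,1\}^k$, each divided into blocks of at most $\lfloor\log k\rfloor$ bits, and list their columns in this order. Use the $2k$ rows $x_i+x_i'\ge1$ and $(1-x_i)+(1-x_i')\ge1$, which force $x_i'=1-x_i$. The network of Proposition 2 has $O(k^2/\log k)$ vertices.

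During the stages of $y$, the path of the row $x_i+x_i'\ge1$ is in its finished lane exactly when $x_i=1$. Suppose that $y_{i'}$ belongs to column $j$. The total flow leaving that lane in $M_j^1$, over the options that set $y_{i'}=1$, is then $x_iy_{i'}$. So $P(N)$ maps linearly onto $\operatorname{conv}\{(x,y,xy^{\mathsf T})\}$. The face $\sum_i(x_i+y_i-2x_iy_i)=0$ of this polytope is a copy of the correlation polytope $\operatorname{conv}\{xx^{\mathsf T}\}$, whose linear extension complexity is $2^{\Omega(k)}$ by [5].

## 6. Conclusions

One function, $\sqrt{n\beta\log(1+n/\beta)}$, gives the worst-case exponent of MCNFP, from unit capacities to capacities of linear bit length. For running times, its optimality rests on ETH and on a mild regularity condition on $\beta(n)$. For linear and semidefinite formulations of the convex hull, it is unconditional. In this sense, no polynomial-time preprocessing and no branching scheme can improve on Proposition 7 by more than a constant factor in the exponent, unless ETH fails.

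We have not determined that constant, and our algorithm uses exponential space. Our bounds are also stated only in terms of the number of vertices and the bit length. It remains open to find the optimal exponent when the number of layers, their width, and the number of arcs of positive capacity are prescribed separately.
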